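\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Uniformly Bounded Orthonormal Bases:\\ Exponential Orlicz Spaces and $L\log L$.}\\
\vspace{3mm}
{\bf Abstract}
\end{center}

{\it We construct a uniformly bounded orthonormal system on $[0,1]$ which is a Schauder basis in $L\log L$ and in the separable part of $\exp L$. These spaces are borderline cases: $L\log^{\alpha}L$ has such a basis if and only if $\alpha\ge1$, and the separable part of $\exp L^m$ has one if and only if $m\le1$. More generally, the separable part of a moment space $G(\psi)$ has such a basis exactly when $G(\psi)$ has the Kruglov property, and we express this by an inequality for $\psi$. The construction also gives a uniformly bounded orthonormal basis of $L_1(0,\infty)$, although by Olevskii's theorem $L_1[0,1]$ has none.}

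\vspace{2mm}
{\it Math. Sub. Classification} (2020): 42C05, 46B15, 46E30, 60G50.

\begin{center}
{\sc 1. INTRODUCTION.}
\end{center}

Our probability space is $\Omega=[0,1]$ with Lebesgue measure $\PP$, and all functions are real. We write $|f|_p$ for the $L_p$ norm, $1_A$ for an indicator, $\langle f,g\rangle=\int fg$, and $u\otimes v$ for the operator $f\mapsto\langle f,v\rangle u$.

Let $\Psi$ be the set of nondecreasing functions $\psi$ on $[2,\infty)$ such that $\psi(2)=1$ and $p\log\psi(p)$ is convex. As in Ostrovsky's paper [12], the moment (Grand Lebesgue) space $G(\psi)$ is defined by the norm
$$
\|f\|_{\psi}=\sup_{p\ge2}|f|_p/\psi(p).
$$
Thus $|f|_2\le\|f\|_\psi\le|f|_\infty$. For $\psi(p)=(p/2)^{1/m}$ we get the Orlicz space $G_m=\exp L^m$, and for $\psi=1$ we get $L_\infty$.

All rearrangement invariant (r.i.) Banach spaces $X$ below are assumed to have the Fatou property, as $G(\psi)$ does. By $X'$ we denote the K\"othe dual, and by $X^0$ the closure of the bounded functions in $X$. When $X\ne L_\infty$, the space $X^0$ is called the separable part of $X$. For an orthonormal system $\{\varphi_n\}$ put
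$$
S_nf=\sum_{i\le n}\langle f,\varphi_i\rangle\varphi_i .
$$
The system is {\it uniformly bounded} if $\sup_n|\varphi_n|_\infty<\infty$. In that case $S_nf\to f$ in $X$ is possible only for $f\in X^0$.

The trigonometric sums lose integrability in exponential spaces. In [12], Section 3, they are estimated as operators from $G_m$ into the larger space $G_{m/(m+1)}$, and convergence is obtained only in a weaker norm. Some loss is unavoidable: the trigonometric system is a basis of a separable r.i. space only when the Boyd indices are nontrivial ([9], Section 2.c). Does every complete uniformly bounded system have this defect? At the ends of the scale it does. By Olevskii's theorem no uniformly bounded orthonormal system is a basis of $C[0,1]$ or $L_1[0,1]$; see [11], and the strengthenings by Bochkarev [4] and Szarek [14].

We answer this question for every $\psi\in\Psi$. A uniformly bounded orthonormal basis of $G^0(\psi)$ exists if and only if, for some $C$,
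$$
k\,\psi(q)\le C\,\psi(kq)\qquad\mbox{for all }q\ge2,\ 1\le k\le e^q. \eqno(1)
$$
One and the same system serves all these spaces. The reason for (1) is probabilistic.

{\bf Definition} (see [5]). {\it Let $Kf=f_1+\dots+f_\zeta$, where the $f_i$ are independent copies of $f$ and $\zeta$ is an independent Poisson variable with mean 1. An r.i. space $X$ has the Kruglov property if $f\in X$ implies $Kf\in X$.}

We use three known facts about r.i. spaces.

(I) Let $[T]$ be the larger of the norms of an operator $T$ in $L_1$ and in $L_\infty$. The norm of $T$ in an r.i. space on $[0,1]$ or on $(0,\infty)$ is at most $[T]$ (Calder\'on and Mityagin; see [9], Section 2.a).

(II) If $X\supset L_p$ for some $p<\infty$, then $X$ has the Kruglov property ([5]; [3], Section 2.2).

(III) For $F$ on $(0,\infty)$ with decreasing rearrangement $F^*$ put
$$
\|F\|_{Z(X)}=\|F^*1_{[0,1]}\|_X+|F^*1_{(1,\infty)}|_2 .
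$$
This is equivalent to the norm of an r.i. space $Z(X)$, and $Z(X)'=Z(X')$ ([2], Lemma 1). Suppose that $X$ has the Kruglov property, $f_j\in X$ are finitely many independent centered functions, and $\bar f_j$ are disjointly supported copies of them on $(0,\infty)$. Then
$$
\Big\|\sum f_j\Big\|_X\le C(X)\Big\|\sum\bar f_j\Big\|_{Z(X)}. \eqno(2)
$$
This is the inequality of Johnson and Schechtman [6] in the form due to Astashkin and Sukochev ([3], Proposition 12).

{\it Remark 1.} A basis always means a Schauder basis. The value of a constant $C$ may change from line to line; the parameters on which it may depend are indicated in each proof.

\begin{center}
{\sc 2. MAIN RESULTS.}
\end{center}

{\bf Theorem 1.} {\it There is a complete orthonormal system of step functions $\{\varphi_n\}$ on $[0,1]$, with $|\varphi_n|_\infty\le6$, having the following property. If an r.i. space $X$ and its dual $X'$ both have the Kruglov property, then
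$$
\sup_n\|S_nf\|_X\le C(X)\|f\|_X,\qquad f\in X, \eqno(3)
$$
and $\{\varphi_n\}$ is a basis of $X^0$.}

{\it Remark 2.} We mix blocks of functions by Olevskii's Haar matrices ([11], Chapter IV). Kostyukovsky and Olevskii [7] and Nielsen [10] used them to build bounded systems; in [10] Walsh functions are mixed with Rademacher functions to give a basis of $L_p$, $1<p<\infty$. The new point here is to use independent functions whose heights grow with the level of the Haar column, at half the rate at which its entries decay. The hypothesis on $X$ and $X'$, and its use for projections onto spans of independent functions, come from [1], [2]. We know of no earlier uniformly bounded orthonormal basis in an r.i. space with a trivial Boyd index.

{\bf Proof.} Constants in this proof depend only on $X$.

a) {\it Independent functions.} Fix a sequence of {\it levels} $\ell(j)\in\{1,2,\dots\}$ in which every level occurs infinitely often, and put $a_j=2^{\ell(j)/4}$. Starting from the trivial partition ${\cal F}_0$, obtain ${\cal F}_j$ by cutting each interval of ${\cal F}_{j-1}$ in the ratio $1:a_j^2$. Let $u_j=a_j$ on the left parts and $u_j=-1/a_j$ on the right parts. The $u_j$ are independent, and
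$$
\E u_j=0,\qquad |u_j|_2=1,\qquad |u_j|_\infty=2^{\ell(j)/4},\qquad |u_j|_1\le2\cdot2^{-\ell(j)/4}. \eqno(4)
$$
Since level 1 occurs infinitely often, the mesh of ${\cal F}_j$ tends to zero.

b) {\it A class of bounded operators.} Let $(c_{ij})_{i,j\in J}$ be a finite symmetric matrix with
$$
\max_i\sum_j|c_{ij}|\,2^{|\ell(i)-\ell(j)|/4}\le12. \eqno(5)
$$
We claim that $T=\sum c_{ij}u_i\otimes u_j$ has norm at most $C$ in $X$.

Let $\bar u_j$ be the nonincreasing copy of $u_j$ on $[j-1,j]$, extended by zero, and let $\bar T=\sum c_{ij}\bar u_i\otimes\bar u_j$. The supports are disjoint and the kernel is symmetric, so
$$
[\bar T]\le\max_i\sum_j|c_{ij}|\,|u_i|_\infty|u_j|_1\le24. \eqno(6)
$$
By (I), $\bar T$ is bounded in $Z(X)$ and in $Z(X')$. This applies in particular to the identity matrix. Hence, by (2), the operator $V=\sum_{j\in J}u_j\otimes\bar u_j$ has norm at most $C$ from $Z(X)$ to $X$ and from $Z(X')$ to $X'$. By duality $V^*$ has norm at most $C$ from $X$ to $Z(X)$. The claim follows from $T=V\bar TV^*$.

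c) {\it Completion of $\{u_j\}$.} For each $j$ join ${\cal F}_0$ to ${\cal F}_{j-1}$ by partitions ${\cal G}_{j,i}$, $0\le i<2^{j-1}$, cutting one atom in two at each step. For $i\ge1$ let $\chi_{j,i}$ be a unit vector in the one-dimensional space $L_2({\cal G}_{j,i})\ominus L_2({\cal G}_{j,i-1})$. It is centered and has two nonzero values, so $|\chi_{j,i}|_1|\chi_{j,i}|_\infty\le2$.

Put $h_1=1$, and let $h_2,h_3,\dots$ be the products $u_j\chi_{j,i}$ in the lexicographic order of $(j,i)$. Since $L_2({\cal F}_j)=L_2({\cal F}_{j-1})\oplus u_jL_2({\cal F}_{j-1})$, the $h_n$ and the $u_j$ together form an orthonormal basis of $L_2$. By independence $|h_n|_1|h_n|_\infty\le4$. For $h_n=u_j\chi_{j,i}$ we have
$$
\sum_{s\le n}h_s\otimes h_s=\E(\cdot\,|{\cal F}_{j-1})+\E(\cdot\,|{\cal G}_{j,i},u_j)-\E(\cdot\,|{\cal G}_{j,i})-\sum_{s\le j}u_s\otimes u_s. \eqno(7)
$$
By (I) and b), these operators are uniformly bounded in $X$.

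d) {\it The system.} Let $L=L(n)$ be the least positive integer with $|h_n|_\infty\le2^{L/4}$. Then $|h_n|_\infty\ge2^{(L-1)/4}$, and so
$$
|h_n|_\infty\le2^{L/4},\qquad |h_n|_1\le5\cdot2^{-L/4}. \eqno(8)
$$
Consider the dyadic intervals $Q\subset\{1,\dots,2^L\}$ of lengths $2^\ell$, $1\le\ell\le L$, and call $\ell$ the level of $Q$. Let $e_Q$ equal $2^{-\ell/2}$ on the left half of $Q$, $-2^{-\ell/2}$ on the right half, and zero elsewhere. Together with the constant $2^{-L/2}$, these vectors form an orthonormal basis of ${\mathbb R}^{2^L}$.

For $n=1,2,\dots$ in turn, assign to each such $Q$ the first unused $u_j$ of the same level, and call it $u_Q$. The numbers $L(n)$ are unbounded, so every $u_j$ is used exactly once. Define the $n$-th block by
$$
\varphi_{n,s}=2^{-L/2}h_n+\sum_Qe_Q(s)\,u_Q,\qquad 1\le s\le2^L. \eqno(9)
$$
Ordered lexicographically, these functions form a complete orthonormal system with linear span $\bigcup_jL_2({\cal F}_j)$. Each $s$ lies in one $Q$ of each level, whence
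$$
|\varphi_{n,s}|_\infty\le2^{-L/4}+\sum_{\ell=1}^L2^{-\ell/4}\le\sum_{\ell=1}^\infty2^{-\ell/4}<6 .
$$

e) {\it Partial sums.} Consider the partial sum operator ending at $\varphi_{n,t}$. The complete blocks before the $n$-th contribute $\sum_{s<n}h_s\otimes h_s$ and a finite sum of operators $u_j\otimes u_j$. Both are covered by b) and c). The $n$-th block contributes
$$
\sum_{Q,Q'}c_{QQ'}\,u_Q\otimes u_{Q'}+\Big(t2^{-L}h_n\otimes h_n+\sum_Qb_Q\,(h_n\otimes u_Q+u_Q\otimes h_n)\Big), \eqno(10)
$$
where $c_{QQ'}=\sum_{s\le t}e_Q(s)e_{Q'}(s)$ and $b_Q=2^{-L/2}\sum_{s\le t}e_Q(s)$.

Say that $Q$ is {\it cut} if it contains both $t$ and $t+1$. At most one interval of each level is cut. If $Q$ is not cut, then $c_{QQ}\in\{0,1\}$, $b_Q=0$, and $c_{QQ'}=0$ for $Q'\ne Q$. For cut intervals of levels $\ell,\ell'$ we have
$$
|c_{QQ'}|\le2^{-|\ell-\ell'|/2},\qquad |b_Q|\le2^{-(L-\ell)/2}.
$$
Since $\sum_{i\in{\mathbb Z}}2^{-|i|/4}<12$, the first sum in (10) satisfies (5). By (4) and (8), the operator $T_0$ in parentheses satisfies
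$$
[T_0]\le5+10\sum_{\ell=1}^L2^{-(L-\ell)/2}\,2^{(L-\ell)/4}\le70 .
$$
This proves (3).

Finally, $X\ne L_\infty$ because $K1$ is unbounded. Therefore $\|1_A\|_X\to0$ as $\PP(A)\to0$. For bounded $f$ the functions $\E(f|{\cal F}_j)$ converge to $f$ boundedly and in measure, hence in $X$. So the span of the system is dense in $X^0$, and by (3) the system is a basis. The theorem is proved.

\vspace{2mm}
We turn to the converse. It applies also to incomplete systems, and needs boundedness only in the norm of $G(\psi)$.

{\bf Theorem 2.} {\it Suppose that $\psi\in\Psi$ does not satisfy (1). Let $\{\varphi_n\}$ be an orthonormal system with $\sup_n\|\varphi_n\|_\psi<\infty$ whose operators $S_n$ are uniformly bounded in $G(\psi)$. Then, for some $C$ and all finite sums,}
$$
\Big\|\sum c_n\varphi_n\Big\|_\psi\le C\Big(\sum c_n^2\Big)^{1/2}. \eqno(11)
$$
{\it In particular, the system is not complete in $L_2$.}

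{\it Remark 3.} For $\psi=1$, inequality (11) means $\sum\varphi_n^2\le C^2$ a.e., which is impossible for an infinite system. So Theorem 2 contains Olevskii's theorem that the Lebesgue constants of a uniformly bounded system are unbounded. Two devices in the lemmas below are borrowed. Inequality (12) is a form of the inequality behind Bochkarev's estimate of Lebesgue functions [4]. The Gaussian rotation in Lemma 2 is that of Maurey and Pisier ([13], Chapter 2).

Until the end of the proof of Theorem 2 we write $\|\cdot\|$ for $\|\cdot\|_\psi$ and $\|\cdot\|'$ for the norm of $G(\psi)'$. For a finite interval $I$ of positive integers put
$$
\Delta_I=\sum_{n\in I}\varphi_n\otimes\varphi_n,\qquad
\rho(I)=\sup_{|f|_2\le1}\|\Delta_If\|=\sup_{\|g\|'\le1}|\Delta_Ig|_2 .
$$
Let $M=\sup\|\varphi_n\|$, and let $B\ge1$ bound the norms of all $\Delta_I$ in $G(\psi)$, hence also in $G(\psi)'$. Constants may depend on $\psi,B,M$ only.

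The trivial bound for $\rho^2$ on a union of $d$ intervals is $d$ times the maximum over these intervals. The first lemma gains a factor of two.

{\bf Lemma 1.} {\it There are an integer $d\ge3$ and a number $R$ with the following property. If $r\ge R$ and $J$ is the union of $d$ consecutive intervals $J_i$ with $\rho(J_i)\le r$, then $\rho(J)^2\le dr^2/2$.}

{\bf Proof.} Fix $d$ with $p_0:=\log d\ge48eB$. Let $\|g\|'\le1$, $f_i=\Delta_{J_i}g$ and $w=\max_i|f_i|$. Then $|f_i|_2\le r$ and $\|f_i\|\le r^2$. For $p\ge p_0$,
$$
|w|_p\le d^{1/p}r^2\psi(p)\le er^2\psi(p).
$$
For $p\le p_0$, H\"older's inequality gives, with some $\vartheta=\vartheta(d)>0$,
$$
|w|_p\le|w|_2^{\vartheta}\,|w|_{2p_0}^{1-\vartheta}\le(\sqrt d\,r)^{\vartheta}\big(er^2\psi(2p_0)\big)^{1-\vartheta}\le r^2,
$$
provided $r\ge R$ and $R$ is large. Thus $\|w\|\le er^2$.

Put $f_i=0$ for $i\notin[1,d]$ and $F_s=\sum_{i\le s}f_i$, so that $\|F_s\|'\le B$. Let $s,t$ run over the integers of $[1-d,2d-1]$. At a point where $|F_t|\le|F_s|$ we have $|F_t-F_s|\le\min(w|t-s|,2|F_s|)$. Assigning each pair to an index with the larger $|F|$, we get the pointwise bound
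$$
\sum_{s<t}\frac{(F_t-F_s)^2}{(t-s)^2}\le2\sum_s\int_0^\infty\min\Big(w^2,\frac{4F_s^2}{y^2}\Big)dy=8w\sum_s|F_s|. \eqno(12)
$$
Now integrate. The $f_i$ are orthogonal, and for $1\le i,l\le d$ there are $l$ pairs with $s<i\le t=s+l$. Therefore
$$
|\Delta_Jg|_2^2\,\log d\le8\cdot3d\cdot B\|w\|\le24eBdr^2 .
$$
The lemma follows from the choice of $d$.

\vspace{2mm}
Call a finite family $\{v_i\}$ {\it Bessel} if $|\sum c_iv_i|_2^2\le\sum c_i^2$ for all $c_i$. This property is preserved by orthogonal projections and by multiplication by an indicator.

{\bf Lemma 2.} {\it Let $0<\theta\le1/2$ and $t\ge1$. For every interval $J$ and every Bessel family $\{v_i\}$ in the range of $\Delta_J$ with $\sum|v_i|_2^2\le t$,}
$$
\Big\|\Big(\sum v_i^2\Big)^{1/2}\Big\|\le C(\theta)\big(\sqrt t+\rho(J)\,t^{\theta}\big). \eqno(13)
$$

{\bf Proof.} Write $\Delta=\Delta_J$. For $t\ge0$ let $\Phi(t)$ be the supremum of the left side over all such families. The triangle inequality in $L_{p/2}$ gives $\Phi(t)\le\rho(J)\sqrt t$. Monotonicity and rescaling of the family give
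$$
\Phi(y)\le\Phi(s)\big(1+\sqrt{y/s}\,\big),\qquad y\ge0,\ s>0. \eqno(14)
$$
Let $\Lambda\ge2$, to be chosen later, and let $t=\Lambda s$, $s\ge1$. Take a nonzero family as in the lemma, put $\sigma=(\sum v_i^2)^{1/2}$, and choose $q\ge2$ with $|\sigma|_q\ge\psi(q)\|\sigma\|/2$.

1. Suppose $q\le\Lambda$. With some $\vartheta=\vartheta(\Lambda)>0$ we have
$$
\|\sigma\|/2\le|\sigma|_\Lambda\le|\sigma|_2^{\vartheta}\big(\psi(2\Lambda)\|\sigma\|\big)^{1-\vartheta}.
$$
Hence $\|\sigma\|\le C_1(\Lambda)\sqrt t$.

2. Suppose $q>\Lambda$. Let $\xi=\sum\gamma_iv_i$, where the $\gamma_i$ are independent standard Gaussian variables on another probability space $\Gamma$, and let $\xi'$ be an independent copy of $\xi$. Put $\kappa=|\gamma_1|_q$, which is of order $\sqrt q$, and $\tau=\kappa/(10B)$. For a function $f$ let $\hat f$ be its truncation at the levels $\pm\tau\sigma$, and let $U(f)=\{|f|>\tau\sigma\}$. Set
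$$
\xi_\alpha=\xi\sin\alpha+\xi'\cos\alpha,\qquad \dot\xi_\alpha=\xi\cos\alpha-\xi'\sin\alpha .
$$
At each point of $\Omega$ the function $\alpha\mapsto\xi_\alpha-\hat\xi_\alpha$ is Lipschitz, with derivative $1_{U(\xi_\alpha)}\dot\xi_\alpha$ a.e. Integrating and applying $\Delta$, we obtain
$$
\xi-\xi'=\Delta\big(\hat\xi-\hat{\xi'}\big)+\int_0^{\pi/2}\Delta\big(1_{U(\xi_\alpha)}\dot\xi_\alpha\big)\,d\alpha. \eqno(15)
$$
Take norms in $L_q(\Omega\times\Gamma)$. The left side has norm $\sqrt2\,\kappa|\sigma|_q\ge\kappa\psi(q)\|\sigma\|/\sqrt2$. The first term on the right has norm at most $2B\tau\psi(q)\|\sigma\|=\kappa\psi(q)\|\sigma\|/5$.

For each $\alpha$ the pair $(\xi_\alpha,\dot\xi_\alpha)$ is distributed as $(\xi,\xi')$. Given $\xi$, the function $\Delta(1_{U(\xi)}\xi')$ is a Gaussian sum over the Bessel family $\Delta(1_{U(\xi)}v_i)$, and
$$
\sum|\Delta(1_{U(\xi)}v_i)|_2^2\le\int_{U(\xi)}\sigma^2\le|\xi|_2^2/\tau^2 .
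$$
So the integrand in (15) has norm at most $\kappa\psi(q)$ times the $L_q(\Gamma)$ norm of $\Phi(|\xi|_2^2/\tau^2)$.

By the Bessel property, $|\xi|_2$ is a 1-Lipschitz function of $(\gamma_i)$, and its mean is at most $\sqrt t$. By Gaussian concentration ([13], Chapter 2) its $L_q(\Gamma)$ norm exceeds its mean by at most an absolute multiple of $\sqrt q$. Since $t\le qs$ and $s\ge1$, this norm is at most an absolute multiple of $\sqrt{qs}$. By (14) and the choice of $\tau$, the norm of the integrand is at most an absolute multiple of $\kappa\psi(q)B\Phi(s)$. Thus (15) gives
$$
\|\sigma\|\le C_0B\,\Phi(s),
$$
where $C_0$ is absolute; in particular it does not depend on $\Lambda$.

Now choose $\Lambda$ with $\Lambda^\theta\ge C_0B$. The two cases give
$$
\Phi(\Lambda^j)\le\max\big(C_1\Lambda^{j/2},\ \Lambda^\theta\Phi(\Lambda^{j-1})\big),\qquad j\ge1 .
$$
As $\Phi(1)\le\rho(J)$ and $\theta\le1/2$, induction yields $\Phi(\Lambda^j)\le\max(C_1\Lambda^{j/2},\rho(J)\Lambda^{j\theta})$. This implies (13).

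\vspace{2mm}
{\bf Proof of Theorem 2.} Assume that (11) fails, that is, $\sup_I\rho(I)=\infty$. We shall derive (1). The plan is to find $k$ tall functions in the range of one projection $\Delta$, and to stop their sum at the first tall term. The stopped sum has the norm of a single term, while $\Delta$ almost restores the full sum.

a) {\it Reduction.} It suffices to prove that, with some $C\ge1$,
$$
k\psi(q)\le C\psi(Ckq)\quad\mbox{if }\psi(2q)\le2\psi(q)\mbox{ and }k\in[1,e^q]\mbox{ is an integer}. \eqno(16)
$$
Indeed, for such $q$ inequality (1) follows by applying (16) to the integer part of $k/C$ when $k\ge C$, and by monotonicity when $k<C$. If instead $\psi(2q)>2\psi(q)$ and $k\ge2$, replace $(k,q)$ by $(k/2,2q)$. This increases the left side of (1) and preserves the right side. After finitely many such steps either $\psi(2q)\le2\psi(q)$ or $k<2$, and in the last case (1) is trivial.

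Fix $q\ge2$ and $k$ as in (16). The function $s\mapsto\log\psi(1/s)$ is convex and drops by at most $\log2$ on $[1/(2q),1/q]$. To the right of $1/q$ its slope is therefore at least $-2q\log2$. Together with monotonicity this gives
$$
\psi(q)\le4^{q/p}\psi(p),\qquad p\ge2. \eqno(17)
$$
With $R$ from Lemma 1, put
$$
H=e^{9q}\max(M,R,4B),\qquad \lambda=\frac{H\psi(q)}{4B},\qquad \delta=\frac14\big(6\psi(6)H\big)^{-3}.
$$

b) {\it Tall functions.} The function $\rho$ is monotone, subadditive and unbounded, and $\rho(\{n\})\le M\le H$. So the positive integers split into consecutive finite intervals $I_1,I_2,\dots$ with $H\le\rho(I_i)\le2H$. Choose $\eta_i$ in the range of $\Delta_{I_i}$ with $|\eta_i|_2=1$ and $\|\eta_i\|=\rho(I_i)$.

Let $A=\{|\eta_i|\ge\lambda\}$. Since $\lambda\ge2^q$, (17) gives
$$
|\eta_i1_{\Omega\setminus A}|_p\le\lambda^{1-2/p}\le\lambda4^{-q/p}\le H\psi(p)/(4B).
$$
Thus $\|\Delta_{I_i}(\eta_i1_{\Omega\setminus A})\|\le H/4$, and consequently
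$$
3H/4\le\|\Delta_{I_i}(\eta_i1_A)\|\le2H|\eta_i1_A|_2\le2H|\eta_i|_6\,\PP(A)^{1/3}\le4H^2\psi(6)\,\PP(A)^{1/3}.
$$
Hence $\PP(A)\ge4\delta$. Changing the sign of $\eta_i$ if necessary, we have
$$
\PP(\eta_i\ge\lambda)\ge2\delta. \eqno(18)
$$

c) {\it One long interval.} Let $N=d^j$, $J=I_1\cup\dots\cup I_N$ and $\Delta=\Delta_J$. Applying Lemma 1 $j$ times, we get
$$
\rho(J)\le2HN^{1/2-\varepsilon},\qquad \varepsilon=\frac{\log2}{2\log d}.
$$
Take $j$ so large that $2HN^{-\varepsilon/2}\le1/H$. For a measurable set $U$ put
$$
\sigma_U=\Big(\frac1N\sum_{i\le N}\big(\Delta(\eta_i1_U)\big)^2\Big)^{1/2}.
$$
In particular $\sigma_\Omega^2=N^{-1}\sum\eta_i^2$. The family $\Delta(\eta_i1_U)$ is Bessel, and the sum of its squared $L_2$ norms is at most $N|\sigma_\Omega1_U|_2^2\le N$. Lemma 2 with $\theta=\varepsilon/2$ and $t=\max(1,N|\sigma_\Omega1_U|_2^2)$ gives
$$
\|\sigma_U\|\le C\big(|\sigma_\Omega1_U|_2+1/H\big).
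$$
For $U=\Omega$ this says $\|\sigma_\Omega\|\le C$. Then $|\sigma_\Omega1_U|_2\le|\sigma_\Omega|_8\PP(U)^{3/8}\le C\PP(U)^{3/8}$, and so
$$
\|\sigma_U\|\le Ck^{9/8}H^{-3/4}\quad\mbox{whenever }\PP(U)\le k^3H^{-2}. \eqno(19)
$$

d) {\it Stopped sums.} For ${\bf i}=(i_1,\dots,i_k)\in\{1,\dots,N\}^k$ define
$$
U_s=\bigcup_{l<s}\{|\eta_{i_l}|>H/k\},\qquad f_{\bf i}=\sum_{s=1}^k\eta_{i_s}1_{\Omega\setminus U_s}.
$$
The set $U_s$ depends only on $i_1,\dots,i_{s-1}$, and $\PP(U_s)\le k^3H^{-2}$ by Chebyshev's inequality. Since $\Delta\eta_i=\eta_i$ for $i\le N$,
$$
\sum_{s=1}^k\eta_{i_s}=\Delta f_{\bf i}+\sum_{s=1}^k\Delta(\eta_{i_s}1_{U_s}). \eqno(20)
$$
At each point at most one term of $f_{\bf i}$ exceeds $H/k$ in modulus. So $|f_{\bf i}|\le H+w$, where $w=\max_s|\eta_{i_s}|$. For $p\ge q$ we have $|w|_p\le2Hk^{1/p}\psi(p)\le2eH\psi(p)$. In particular
$$
|w|_{2q}\le W:=4eH\psi(q),\qquad\mbox{while}\qquad |w|_2\le\sqrt k\le4^{-q}W .
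$$
For $2\le p\le q$ write $1/p=\vartheta/2+(1-\vartheta)/(2q)$; then $\vartheta\ge1/p$. By H\"older's inequality and (17), $|w|_p\le4^{-q/p}W\le4eH\psi(p)$. Therefore
$$
\|f_{\bf i}\|\le12H. \eqno(21)
$$

e) {\it Change of measure.} Let $D(x)=\{i\le N:\eta_i(x)\ge\lambda\}$. By (18), the set $\Omega_0=\{x:\#D(x)\ge\delta N\}$ has measure at least $\delta$. Define a probability law $\nu$ for $(x,{\bf i})$ as follows. Choose $x$ uniformly in $\Omega_0$, and then choose $i_1,\dots,i_k$ independently and uniformly in $D(x)$.

The density of $\nu$ with respect to the uniform law on $\Omega\times\{1,\dots,N\}^k$ is at most $\delta^{-k-1}=e^p$, where now
$$
p=(k+1)\log(1/\delta),\qquad 2\le p\le Ckq .
$$
Hence every family of functions $Y_{\bf i}$ satisfies
$$
\E_\nu|Y_{\bf i}(x)|\le\big(\E_\nu|Y_{\bf i}(x)|^p\big)^{1/p}\le e\psi(p)\max_{\bf i}\|Y_{\bf i}\|. \eqno(22)
$$
Given $x,i_1,\dots,i_{s-1}$, the index $i_s$ is uniform on a set with at least $\delta N$ elements. By the Cauchy--Schwarz inequality,
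$$
\E_\nu|\Delta(\eta_{i_s}1_{U_s})(x)|\le\delta^{-1/2}\,\E_\nu\,\sigma_{U_s}(x). \eqno(23)
$$
The left side of (20) is at least $k\lambda$ almost surely for $\nu$. Take the expectation in (20), and use (19), (21), (22), (23) and $\delta^{-1/2}\le CH^{3/2}$. We find
$$
k\lambda\le e\psi(p)\big(12BH+Ck^{17/8}H^{3/4}\big)\le CH\psi(p),
$$
because $k^{17/8}\le e^{9q/4}\le H^{1/4}$. By the definition of $\lambda$ this is (16). Thus (1) holds, contrary to the hypothesis, and (11) is proved.

For a complete system (11) would give $|f|_4\le C|f|_2$ on all of $L_2$, which is false. The theorem is proved.

\vspace{2mm}
{\bf Theorem 3.} {\it For every $\psi\in\Psi$ the following statements are equivalent.

(A) $G^0(\psi)$ has a uniformly bounded orthonormal basis.

(B) $G^0(\psi)$ has an orthonormal basis with $\sup_n\|\varphi_n\|_\psi<\infty$.

(C) The function $\psi$ satisfies (1).

(D) $G(\psi)$ has the Kruglov property.

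\noindent When they hold, the system of Theorem 1 is a basis of $G^0(\psi)$ and satisfies (3) on the whole of $G(\psi)$.}

{\bf Proof.} Clearly (A) implies (B).

Assume (B). Since $G(\psi)\subset L_2$, the coefficients of the expansion are the Fourier coefficients. So the $S_n$ are uniformly bounded in $G^0(\psi)$. They are then uniformly bounded in $G(\psi)$, because truncation of $f$ does not increase the norm, and the Fourier coefficients of the truncations converge to those of $f$. The system is complete in $L_2$, as $G^0(\psi)$ is dense there. Theorem 2 gives (C).

Assume (C). Lata\l a proved ([8], Corollary 1) that independent identically distributed $\xi_i\ge0$ satisfy, with an absolute constant,
$$
\Big|\sum_{i\le n}\xi_i\Big|_p\le C\sup\Big\{\frac ps\Big(\frac np\Big)^{1/s}|\xi_1|_s:\ \max(1,p/n)\le s\le p\Big\}.
$$
Let $\|f\|_\psi\le1$ and $p\ge2$. Take for $\xi_1$ the product of $|f|$ and an independent indicator of probability $1/n$. As $n\to\infty$ the sums converge in distribution to $K|f|$, so
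$$
|Kf|_p\le C\sup_{1\le s\le p}\frac ps\,p^{-1/s}|f|_s .
$$
Put $q=\max(2,\log p)$. For $q\le s\le p$ we have $p/s\le e^s$, and (1) bounds the expression under the supremum by $C\psi(p)$. For $s<q$ we have $s^{-1}p^{-1/s}\le1/(e\log p)\le2/q$, so the expression is at most $2(p/q)\psi(q)\le C\psi(p)$. Here $C$ depends only on $\psi$. This proves (D).

Assume (D). The space $G(\psi)'$ contains $L_2$, so by (II) it has the Kruglov property as well. Theorem 1 gives (A) and the last assertion.

{\it Remark 4.} Theorem 1 is a sufficient condition for general r.i. spaces. Its necessity is proved here for the spaces $G(\psi)$ and, below, for the Zygmund spaces. We do not assert it for arbitrary r.i. spaces.

\begin{center}
{\sc 3. APPLICATIONS TO THE CLASSICAL SPACES.}
\end{center}

Let $G_{m,r}$, $m>0$, $r\in{\mathbb R}$, be the moment space of $\psi_{m,r}(p)=p^{1/m}\log^rp$. It is the Orlicz space whose Orlicz function equals $\exp(u^m\log^{-mr}u)$ for large $u$; see [12], Section 2.

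{\bf Corollary 1.} {\it The space $G^0_{m,r}$ has a uniformly bounded orthonormal basis if and only if either $m<1$, or $m=1$ and $r\ge0$. In particular, the separable part of $\exp L^m$ has one if and only if $m\le1$.}

{\bf Proof.} For large $a$ the function $\psi_{m,r}(ap)/\psi_{m,r}(2a)$ belongs to $\Psi$ and is equivalent to $\psi_{m,r}$. So Theorem 3 applies, and (1) asks whether
$$
k^{1/m-1}\Big(1+\frac{\log k}{\log q}\Big)^r
$$
is bounded away from zero for $q\ge2$, $1\le k\le e^q$. It is so in the listed cases. In the other cases it tends to zero for $k=e^q$, $q\to\infty$.

\vspace{2mm}
In the language of tails, estimate (3) reads as follows. Let $0<m\le1$ and $\PP(|f|>x)\le2\exp(-x^m)$ for all $x>0$. Then for the system of Theorem 1
$$
\sup_n\PP(|S_nf|>x)\le2\exp\big(-x^m/C(m)\big),\qquad x>0 .
$$
The corresponding estimate of [12] for trigonometric sums has the exponent $m/(m+1)$ in place of $m$.

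The spaces $V(Z,\beta)$ of [12], with $\psi(p)$ proportional to $\exp(Zp^\beta)$ and $Z,\beta>0$, also satisfy (1), since $\psi(kq)/\psi(q)\ge\exp(Z(k^\beta-1))$. So the same system is a basis in their separable parts.

{\bf Corollary 2.} {\it Let $\alpha\ge0$. The Zygmund space $L\log^\alpha L$ on $[0,1]$ has a uniformly bounded orthonormal basis if and only if $\alpha\ge1$.}

{\bf Proof.} Put $X=L\log^\alpha L$. Then $X=X^0\supset L_2$ and $X'=G(\psi)$ with $\psi(p)=(p/2)^\alpha$. This function satisfies (1) exactly when $\alpha\ge1$. In that case $X$ and $X'$ have the Kruglov property, by (II) and Theorem 3, and Theorem 1 applies.

Conversely, let a uniformly bounded orthonormal system be a basis of $X$. Its coefficient functionals are the Fourier coefficients. So the $S_n$ are uniformly bounded in $X$, and by duality in $G(\psi)$. The system is complete in $L_2$ because $L_2\subset X$. By Theorem 2, condition (1) holds.

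{\bf Corollary 3.} {\it Let $X$ be an r.i. space with $L_p\subset X\subset L_s$ for some $1<s\le p<\infty$. Then the system of Theorem 1 is a basis of $X^0$, whatever the Boyd indices of $X$ are.}

{\bf Proof.} We have $X'\supset L_{s/(s-1)}$, so (II) applies to both $X$ and $X'$.

\begin{center}
{\sc 4. APPLICATION TO THE HALF-LINE.}
\end{center}

In the proof of estimate (3) the Kruglov property served only to pass from the disjoint functions $\bar u_j$ to the independent functions $u_j$. On a space of infinite measure this passage is not needed, and the analogue of Olevskii's theorem fails.

{\bf Theorem 4.} {\it There is an orthonormal system on $(0,\infty)$, bounded by 6, which is a basis of $L_p(0,\infty)$ for every $1\le p<\infty$. Its basis constants are bounded independently of $p$.}

{\bf Proof.} The function $\bar u_j$ is constant on two subintervals of $[j-1,j]$. Complete it to an orthonormal basis of $L_2[j-1,j]$ by the function $1_{[j-1,j]}$, followed by the centered Haar functions of these two subintervals, in the order of generations. Enumerate all the added functions as $h_1,h_2,\dots$, preserving their order within each unit interval. Then $|h_n|_1|h_n|_\infty=1$, and the numbers $|h_n|_\infty\ge1$ are unbounded. So (8) holds, with $L(n)$ defined as before.

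On each unit interval the operator $\sum_{s\le n}h_s\otimes h_s$ is zero, a conditional expectation, or a conditional expectation minus $\bar u_j\otimes\bar u_j$. Hence $[\sum_{s\le n}h_s\otimes h_s]\le3$.

Define the system by (9) with $\bar u_j$ in place of $u_j$. Steps d) and e) of the proof of Theorem 1, with (6) in place of the claim of step b), show that it is bounded by 6 and that $\sup_n[S_n]<\infty$. Its span contains all $h_n$ and $\bar u_j$, and is therefore dense in $L_p(0,\infty)$ for $p<\infty$. The theorem follows from (I).

\begin{center}
{\sc REFERENCES}
\end{center}

\noindent
1. S.V. Astashkin. Rademacher series and isomorphisms of rearrangement invariant spaces on the finite interval and on the semi-axis. {\it J. Funct. Anal.,} 260 (2011), 195--207.\\
2. S.V. Astashkin, G.P. Curbera. Rosenthal's space revisited. arXiv:2006.00936.\\
3. S.V. Astashkin, F.A. Sukochev. Best constants in Rosenthal-type inequalities and the Kruglov operator. {\it Ann. Probab.,} 38 (2010), 1986--2008.\\
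4. S.V. Bochkarev. Logarithmic growth of arithmetic means of Lebesgue functions of bounded orthonormal systems. {\it Dokl. Akad. Nauk SSSR,} 223 (1975), 16--19.\\
5. M.Sh. Braverman. Independent Random Variables and Rearrangement Invariant Spaces. Cambridge Univ. Press, 1994.\\
6. W.B. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. {\it Ann. Probab.,} 17 (1989), 789--808.\\
7. S. Kostyukovsky, A. Olevskii. Note on decreasing rearrangement of Fourier series. {\it J. Appl. Anal.,} 3 (1997), 137--142.\\
8. R. Lata\l a. Estimation of moments of sums of independent real random variables. {\it Ann. Probab.,} 25 (1997), 1502--1513.\\
9. J. Lindenstrauss, L. Tzafriri. Classical Banach Spaces II. Function Spaces. Springer Verlag, 1979.\\
10. M. Nielsen. An example of an almost greedy uniformly bounded orthonormal basis for $L_p([0,1])$. arXiv:math/0611890.\\
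11. A.M. Olevskii. Fourier Series with Respect to General Orthogonal Systems. Springer Verlag, 1975.\\
12. E.I. Ostrovsky. Exponential Orlicz Spaces: New Norms and Applications. arXiv preprint, June 2004.\\
13. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math., 1206, Springer Verlag, 1986, 167--241.\\
14. S.J. Szarek. Nonexistence of Besselian basis in $C(S)$. {\it J. Funct. Anal.,} 37 (1980), 56--67.

\end{document}
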